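# Consistency of $K$-sample partition tests for right-censored data: a counterexample and an exponential power bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work revisits the sample-space partition (KONP) tests of Gorfine, Schlesinger and Hsu. Their consistency theorem does not hold as stated: with smooth densities, equal group sizes and equal censoring, the $p$-value can tend to one under an identifiable alternative. We give a criterion for consistency of the original two-sample test, and then modify the test so that a much stronger theorem holds. For arbitrary failure and censoring distributions, and at every sample size, the type II error of the modified test obeys an exponential bound whose exponent has the optimal worst-case order. The test detects every alternative that any test can detect. It is also asymptotically exact under unequal censoring, with no continuity or tail condition, and we characterize the local alternatives that it detects.

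**Keywords:** Consistent test; Imputation; Kaplan–Meier estimator; Non-proportional hazards; Permutation test; Sample-space partition.

## 1. Introduction

The logrank test can miss a large difference between survival distributions when their hazards cross. This has led to omnibus tests, which aim to detect a difference of any shape.

Fernández and Rivera (2021) proved consistency of a kernel logrank test for continuous distributions, and Ditzhaus et al. (2022) extended the approach to several groups. Martinussen et al. (2026) derived null limits for integrated squared survival contrasts on a fixed horizon. The martingale tests of de Roos and Jacobs (2026) are valid at every sample size, and their power tends to one under regularity conditions on the hazards. Hung and Yu (2026) obtained finite-sample separation rates, assuming bounded hazards and at-risk probabilities bounded away from zero.

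For uncensored data, omnibus tests can be built from the contingency tables induced by partitions of the sample space (Thas and Ottoy, 2004; Heller et al., 2013). Banerjee and Ghosh (2022) found the minimax separation rate for the related ball divergence. Gorfine et al. (2019) carried the partitions of Heller et al. over to censored data, using Kaplan–Meier (KM) estimators and the imputation-permutation method of Wang et al. (2010). Their theorem asserts consistency whenever two non-vanishing groups differ at a time that both censoring variables can exceed. Its proof compares the statistic with a quantile of its null distribution. The test, however, uses a resampling quantile computed from data generated under the alternative. We show that this quantile can grow linearly in the sample size and overtake the statistic.

In this work, Theorem 1 describes the behaviour of the original test and disproves the assertion. Theorem 2, the main result, replaces it by a finite-sample bound for a modified test. The bound has no assumption on the distributions, the group sizes or the number of groups. Theorem 3 establishes the level, which Gorfine et al. studied by simulation, and gives a converse to Theorem 2. We know of no earlier resampling test for censored data for which these guarantees have been proved together.

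## 2. $K$-sample partition tests

### 2.1 Motivation and Notation

There are $n$ independent subjects with labels $Y_i\in\{1,\dots,K\}$, of whom $n_k\ge1$ belong to group $k$. In group $k$ the failure time $X\sim F_k$ on $(0,\infty)$ is independent of the censoring time $C\sim G_k$ on $[0,\infty]$. We observe $T=\min(X,C)$ and $\Delta=1(X\le C)$, and test $H_0:F_1=\dots=F_K$. A distribution and its distribution function share a symbol. Put $\pi_k=n_k/n$, $S_k=1-F_k$, $\bar G_k(t)=G_k[t,\infty]$ and
$$H_k(t)=\pi_kS_k(t-)\bar G_k(t),\qquad d\nu=\sum_k\pi_k\bar G_k\,dF_k .$$
Let $\hat F_k=1-\hat S_k$ be the KM estimator, $R_k(t)$ the number of subjects in group $k$ with $T_i\ge t$, and $\hat H_k=R_k/n$.

Let $I=I(x,y)$ be the closed interval with centre $x$ and one endpoint at $y$, and let $b=b(x,y)$ be its right endpoint. For distinct observed failures $i,j$, take $I=I(T_i,T_j)$ and give group $k$ the row
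$$\big(n_k\hat F_k(I)-e_k,\ \ n_k-n_k\hat F_k(I)\big),\qquad e_k=1(Y_i=k)+1(Y_j=k).\tag{1}$$
Throughout, $\chi$ is either the Pearson or the likelihood-ratio statistic of a table. It is zero if the table has an empty column or fewer than two non-empty rows.

For $K=2$, the KONP statistic $Q$ is the mean of $\chi$ over the tables (1). A table is dropped if $b$ lies beyond the last failure of a group whose largest observation is censored.

A replicate $Q^p$ is obtained by permuting the labels. *A subject whose label is unchanged keeps its data.* Any other subject receives a censoring time from the estimated censoring distribution of its new group. If it was censored, it also receives a failure time from the pooled KM estimator, conditioned to exceed $T_i$. Leftover mass of that estimator is placed after the last failure and counted as censored. The $p$-value is the fraction of replicates with $Q^p\ge Q$.

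The permuted groups need not have a common failure distribution. Let $S_0$ be the survival function with hazard $d\nu/(H_1+H_2)$, and define
$$\tilde S_m(t)=\bar G_m(t)S_m(t)+\int_{[0,t)}S_m(c)\frac{S_0(t)}{S_0(c)}\,dG_m(c),$$
$$S_1^p=\pi_1S_1+\pi_2\tilde S_2,\qquad S_2^p=\pi_2S_2+\pi_1\tilde S_1,\qquad F_k^p=1-S_k^p.\tag{2}$$
For a horizon $\tau$, let $q(F_1,F_2)$ be the mean of $\chi$ for the table with rows $\pi_k(F_k(I),1-F_k(I))$. The mean is taken under $\nu\otimes\nu$, restricted to $\{b\le\tau\}$ and normalized, where $\nu$ is computed from the arguments of $q$ and from $G_1,G_2$.

**Theorem 1.** *Let $K=2$, and let the group proportions have positive limits, again denoted $\pi_k$. Suppose that $F_k$ is continuous, $G_k(\tau)=1$, $\bar G_k(\tau)>0$, and $F_k(t)<F_k(\tau)<1$ for all $t<\tau$.*

*(a) For any numbers of imputations and permutations, the KONP $p$-value tends in probability to $0$ if $q(F_1,F_2)>q(F_1^p,F_2^p)$, and to $1$ if $q(F_1,F_2)<q(F_1^p,F_2^p)$.*

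*(b) The second case occurs with $n_1=n_2$, $G_1=G_2$ and smooth densities on $(0,3)$, although $F_1(1)\ne F_2(1)$ and $\mathrm{pr}(C>1)=1/2$.*

### 2.2 The Test Statistic

Fix $\kappa\in(0,1]$. For failures $i\ne j$, let $\chi_u(i,j)$ be the statistic of the table formed by those rows (1) for which $\hat H_k(b)>u$. Define
$$s_{ij}=\int_0^\kappa\chi_u(i,j)\,3u^2\,du,$$
and put $s_{ij}=0$ for all other pairs. This is a weighted sum of at most $K-1$ table statistics. For $K=2$ it is the KONP summand multiplied by $\min\{\hat H_1(b),\hat H_2(b),\kappa\}^3$. Thus the weights are equal until a risk set falls below $\kappa n$.

Let $\lambda_K=1/(1024K)$ and fix $\lambda\in[0,\lambda_K]$. The statistic is
$$V=\frac1{n^2}\sum_{i,j}s_{ij}\quad(\lambda=0),\qquad V=\frac1\lambda\log\Big(\frac1{n^2}\sum_{i,j}e^{\lambda s_{ij}}\Big)\quad(\lambda>0).$$
The case $\lambda=0$ corresponds to KONP. The exponential average, a device used by Andrews and Ploberger (1994), also responds to a few large tables.

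### 2.3 The Permutation Procedure

A replicate $V^*$ is generated as follows. Any leftover KM mass is placed at $\infty$, and an infinite time never counts as a failure.

1. Give every censored subject a failure time from the pooled KM estimator, conditioned to exceed $T_i$.
2. Permute the labels at random.
3. Censor *every* subject by a new independent draw from the KM estimator $\hat G_k$ of its assigned group, and recompute $V$. In computing $\hat G_k$, failures precede censorings at ties.

The ingredients are known (Efron, 1981; Heinze et al., 2003; Wang et al., 2010). What matters here is that subjects who keep their label are treated like all others. Let $\hat p$ be the fraction of $B\ge1$ independently generated replicates with $V^*\ge V$, and reject when $\hat p\le\alpha$.

Write
$$h(p,p')=(\sqrt p-\sqrt{p'})^2+(\sqrt{1-p}-\sqrt{1-p'})^2,$$
$\pi_{gm}=\min(\pi_g,\pi_m)$ and $w_{gm}=\min(H_g,H_m,\kappa)$. We measure departure from $H_0$ by
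$$D=\max_{g\ne m}\pi_{gm}D_{gm},\qquad D_{gm}=\iint w_{gm}(b)^3\,h\{F_g(I),F_m(I)\}\,d\nu(x)\,d\nu(y).$$

**Theorem 2.** *The following hold for all $K$, $n_k$, $F_k$, $G_k$, $B$ and $\alpha\in(0,1)$.*

*(a) The type II error satisfies*
$$\mathrm{pr}(\hat p>\alpha)\le\frac{17}{\alpha}\exp\Big(-\frac{nD}{2^{14}K}\Big).$$

*(b) Suppose that, for some $g,m,x_0$,*
$$\delta=|F_g(x_0)-F_m(x_0)|>0,\qquad\rho=\min\{\pi_g\bar G_g(x_0),\pi_m\bar G_m(x_0)\}>0.\tag{3}$$
*Then $D\ge2^{-10}\pi_{gm}\rho^2\delta^4\min(\rho\delta/2,\kappa)^3>0$.*

*(c) If (3) holds and $\lambda=\lambda_K$, then, with absolute constants $c_0,C_0>0$,*
$$\mathrm{pr}(\hat p>\alpha)\le\frac{C_0n^4}{\alpha}\exp\Big\{-\frac{c_0\,n\,\pi_{gm}w_{gm}(x_0)^3\delta^2}{K}\Big\}.$$

*(d) If (3) fails for all $g,m,x_0$, the data have the same law as under some null model. No level-$\alpha$ test then has power above $\alpha$.*

Under the hypotheses of Gorfine et al., the power therefore tends to one exponentially fast. The distributions may be continuous, discrete, singular or mixed, and $\mathrm{pr}(C>x_0)>0$ is weakened to $\mathrm{pr}(C\ge x_0)>0$. The distributions, the group proportions and $K$ may all vary with $n$: the test is consistent whenever $nD/K\to\infty$.

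**Theorem 3.** *Fix $K,\kappa,\lambda$, let $B\to\infty$, and let all group proportions have positive limits. Let the distribution functions satisfy $F_{kn}\to F$ and $G_{kn}\to G_k$ uniformly, with every $F_{kn}$ carried by the smallest closed interval that carries $F$. Suppose that in the limiting model $0<F(t)<1$ and $w_{gm}(t)>0$ for some $t$ and some $g\ne m$. Then there is a continuous law $\mathcal L$ with unbounded support such that*
$$\hat p-\mathcal L[V,\infty)\to0\quad\text{in probability,}$$
*and the following hold.*

*(a) If $H_0$ holds for each $n$, then $V$ converges in law to $\mathcal L$, and $\mathrm{pr}(\hat p\le\alpha)\to\alpha$.*

*(b) If $\lambda=0$, then $\hat p\to0$ in probability if and only if $nD\to\infty$, where $D$ is computed in the $n$th model.*

Part (a) covers every fixed non-degenerate null model, however heavy or unequal the censoring. The displayed limit shows that resampling loses no local power relative to knowing the null law.

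## 3. Examples

### 3.1 An Alternative That the Original Test Misses

This example proves Theorem 1(b). Let $n_1=n_2$, and let $C$ equal $1$ or $2$ with probability $1/2$ each, in both groups. Take a smooth odd function $\varphi$, supported on $[-1,1]$, with $|\varphi|\le1/2$ and $a=\int_0^1\varphi>0$. For $0<\varepsilon<0.2$, let $F_1$ and $F_2$ have densities
$$\tfrac13\big[1\pm\varphi\{(t-1)/\varepsilon\}\big],\qquad0<t<3,$$
with the plus sign for $F_1$. The assumptions of Theorem 1 hold with $\tau=2$. The law $F_0=1-S_0$ is uniform, $\nu$ does not depend on $\varepsilon$, and $S_1(1)-S_2(1)=2a\varepsilon/3$.

We have $|F_k(I)-F_0(I)|\le\varepsilon$, and this difference vanishes unless an endpoint of $I$ lies within $\varepsilon$ of $1$. Put $r=x-y$. The endpoints are $y$ and $y+2r$, so for each $r$ the relevant values of $y$ have Lebesgue measure at most $4\varepsilon$. When $b\le2$, we also have $F_0(I)\ge|r|/3$ and $1-F_0(I)\ge1/3$. By (4) and Lemma 1 below,
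$$q(F_1,F_2)=O\Big(\varepsilon\int_0^2\min(\varepsilon,\varepsilon^2/r)\,dr\Big)=O\{\varepsilon^3\log(1/\varepsilon)\}.$$

For $1+\varepsilon\le t\le2$, on the other hand, (2) gives
$$S_1^p(t)=S_0(t)\{\tfrac34+\tfrac38S_2(1)\},\qquad S_2^p(t)=S_0(t)\{\tfrac34+\tfrac38S_1(1)\}.$$
Hence $F_2^p(I)-F_1^p(I)=a\varepsilon F_0(I)/4$ for every $I\subset(1.2,2)$. This applies to all $(x,y)\in(1.5,1.6)\times(1.7,1.8)$, for which $F_0(I)\ge1/15$. The failure measure of the permuted model is at least $\nu/2$. Lemma 1 now gives $q(F_1^p,F_2^p)\ge c\varepsilon^2$, with $c>0$ independent of $\varepsilon$.

For every sufficiently small fixed $\varepsilon$, the $p$-value therefore tends to one. The imputation has spread a short-lived difference over all later times.

### 3.2 Stopping at the Last Failure

Changing only the resampling would leave a second difficulty. Let $C\equiv3$, let $F_1$ be uniform on $\{1,4\}$, and let $F_2$ be uniform on $\{1,2\}$. Then $F_1(2)\ne F_2(2)$. With probability tending to one, $Q$ uses only the interval $I=\{1\}$, whose table has the same law as when $F_2=F_1$. Thus $Q$ cannot distinguish this alternative from a null model. This is why Section 2.2 uses risk sets in place of last failure times.

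### 3.3 Sharpness of the Exponent

Take two equal uncensored groups with $X\in\{1,2\}$, $F_1(1)=1/2+\delta$, $F_2(1)=1/2$ and $\delta\le1/4$. The pair $x=y=1$ gives $D\ge\min(1/2,\kappa)^3\delta^2/8$.

Under this alternative, the likelihood ratio of the model $\delta=0$ has second moment $(1-4\delta^2)^{-n/2}\le e^{3n\delta^2}$. By the Cauchy–Schwarz inequality, every level-$\alpha$ test has type II error at least $(1-\alpha)^2e^{-3n\delta^2}$.

For fixed $\kappa$, the exponents $nD$ and $n\delta^2$ in Theorem 2 thus have the best possible worst-case order. The detection rate $\delta\asymp(\log n/n)^{1/2}$ given by part (c) is optimal up to the logarithm.

## 4. Discussion and Conclusions

The consistency theorem of Gorfine et al. fails for the test as they defined it, so Theorems 2 and 3 concern a modified test. Two changes answer Sections 3.1 and 3.2: all subjects are re-censored, and tables are weighted through the risk sets. Two further changes simplify the analysis: we divide by $n^2$, and for $K>2$ we do not merge rows. The exponential average is needed only for Theorem 2(c).

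The level guarantee is asymptotic, in contrast to that of de Roos and Jacobs (2026). By (8) below, rejecting when $V\ge512K\log(5/\alpha)$ is valid at every sample size, but very conservative. Our constants are too crude for sample-size planning, and the practical choice of $\kappa$ and $\lambda$ calls for a numerical study, which is not attempted here.

## Supplementary Materials

We use three published results.

- **KM continuity** (Gill and Johansen, 1990). Suppose the empirical at-risk function and failure sub-distribution function converge uniformly on $[0,b]$ to $H$ and $\nu$, with $H(b)>0$. Then the KM estimator converges uniformly there to the distribution with hazard $d\nu/H$.
- **Hoeffding's comparison** (Hoeffding, 1963, Theorem 4). A continuous convex function of a sample sum has no larger expectation under sampling without replacement than under sampling with replacement.
- **The DKW inequality** (Massart, 1990). An empirical distribution function based on $r$ independent observations has uniform error above $z$ with probability at most $2e^{-2rz^2}$.

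### Bounds for a single table

The function $\sqrt h$ is a metric, $h\le2$, and
$$(p-p')^2\le h(p,p')\le\min\Big\{2|p-p'|,\ \frac{(p-p')^2}{p'(1-p')}\Big\}.\tag{4}$$

**Lemma 1.** *For a table with rows $r_k(p_k,1-p_k)$ and total $r=\sum r_k$,*
$$\tfrac12\max_{g\ne m}\min(r_g,r_m)\,h(p_g,p_m)\le\chi\le4r\sum_{g<m}h(p_g,p_m).$$

*Proof.* Let $\bar p=\sum r_kp_k/r$. We may assume $0<\bar p<1$. The Kullback–Leibler divergence lies between $h$ and the chi-squared divergence. Hence $\sum r_kh(p_k,\bar p)\le\chi\le2\chi_P$, where Pearson's statistic is
$$\chi_P=\sum_{g<m}\frac{r_gr_m}{r}(p_g-p_m)^2\Big(\frac1{\bar p}+\frac1{1-\bar p}\Big).\tag{5}$$
The triangle inequality gives the lower bound. For the upper bound, use $r\bar p\ge\min(r_g,r_m)(p_g+p_m)$ and $(p_g-p_m)^2\le2(p_g+p_m)(\sqrt{p_g}-\sqrt{p_m})^2$, and argue likewise for the second column. ∎

Write row (1) as $(n_k-e_k)(\hat p_k,1-\hat p_k)$, with $\hat p_k=1$ for an empty row. Each failure has KM mass at least $1/n_k$. Hence $\hat p_k\in[0,1]$ and $|\hat p_k-\hat F_k(I)|\le2/n_k$. With $\hat w_{gm}=\min(\hat H_g,\hat H_m,\kappa)$, Lemma 1 gives, for failures $i\ne j$ and any $g\ne m$,
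$$\tfrac12\pi_{gm}\,n\,\hat w_{gm}(b)^3h(\hat p_g,\hat p_m)-2\ \le\ s_{ij}\ \le\ 4n\sum_{k<l}\hat w_{kl}(b)^3h(\hat p_k,\hat p_l).\tag{6}$$

### Concentration of KM interval probabilities

Exponential inequalities for the KM estimator were given by Bitouzé et al. (1999) and Goldberg (2019). We need one that scales with the probability of the interval and also holds under permutation. The argument combines redistribution to the right (Efron, 1967) with summation by parts, as in Gill (1983).

Consider one sample of size $n_0$, any law $P$ on $(0,\infty]$, and a Borel set $J\subset(0,b]$. Put $p=P(J)$ and $\theta(t)=P(J\cap(t,\infty])/P(t,\infty]$, with $0/0=0$. Define
$$f_t(x)=1_J(x)1(x\le t)+\theta(t)1(x>t),\qquad N(t)=\sum_i\{f_{t\wedge C_i}(X_i)-p\}.$$
Then $0\le f_t\le1$, $f_0=p$ and $f_b=1_J$. Let $0=c_0<\dots<c_L=b$ consist of $0$, $b$ and the values $C_i$ between them.

**Lemma 2.** *If $R(b)>0$ and $W(s)=\hat S(s-)/R(s)$, then*
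$$\hat F(J)-p=\int_{(0,b]}W\,dN,\qquad R(b)\,|\hat F(J)-p|\le2\max_\ell|N(c_\ell)|.$$

*Proof.* On $(c_{\ell-1},c_\ell]$, $W$ is a constant $W_\ell$, the KM mass of each subject at risk. Censoring only increases this mass, so $W_1\le\dots\le W_L\le1/R(b)$.

Put $M_\ell=\hat F(J\cap(0,c_\ell])+\hat S(c_\ell)\theta(c_\ell)$. Then $M_0=p$, $M_L=\hat F(J)$, and
$$M_\ell-M_{\ell-1}=W_\ell\sum_{i:T_i>c_{\ell-1}}\{f_{c_\ell}(X_i)-\theta(c_{\ell-1})\}=W_\ell\{N(c_\ell)-N(c_{\ell-1})\}.$$
Summing gives the identity. With $W_0=0$, the sum equals $\sum_\ell(W_\ell-W_{\ell-1})\{N(b)-N(c_{\ell-1})\}$, which gives the inequality. ∎

**Lemma 3.** *Let at most two subjects have fixed values of $(X,C)$. Let the other failure times be drawn independently from $P$, or without replacement from a finite pool with empirical law $P$. Let their censoring times be i.i.d. and independent of the failure times. Then, for $t>0$,*
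$$\mathrm{pr}\Big\{R(b)|\hat F(J)-p|>2\sqrt{2n_0p(1-p)t}+2t+4\Big\}\le2e^{-t}.$$
*If $p'\in[0,1]$ and $|p'-\hat F(J)|\le2/n_0$, then $Z=R(b)^2h(p',p)/n_0$ satisfies $Ee^{Z/64}\le5$.*

*Proof.* Let $N^\circ$ be $N$ without the fixed subjects, so that $|N-N^\circ|\le2$. Condition on all censoring times, and reveal the random failure times in increasing order. Under either sampling scheme, a time not revealed by $t$ has conditional law $P(\cdot\mid X>t)$. Hence $N^\circ$ is a martingale.

For real $z$, let $\omega(x)=E\exp[z\{f_{b\wedge C}(x)-p\}]$. Apply independence, or Hoeffding's comparison to the values $\log\omega$. If there are $n^\circ$ random subjects, this gives
$$Ee^{zN^\circ(b)}=E\prod_i\omega(X_i)\le\Big(\int\omega\,dP\Big)^{n^\circ}\le\big\{(1-p)e^{-zp}+pe^{z(1-p)}\big\}^{n_0}.\tag{7}$$
The last step holds because $f_{b\wedge C}(X)$ lies in $[0,1]$ and has mean $p$.

Apply Doob's inequality conditionally on the censoring times, take expectations, and use Bernstein's bound for the binomial moment generating function. This yields
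$$\mathrm{pr}\Big\{\max_\ell|N^\circ(c_\ell)|>\sqrt{2n_0p(1-p)t}+t\Big\}\le2e^{-t}.$$
Lemma 2 now proves the first claim.

Outside the exceptional event,
$$R(b)|p'-p|\le\max\big\{4\sqrt{2n_0p(1-p)t},\ 4t+12\big\}.$$
By (4), $Z\le32t$ if the first term is the larger, and $Z\le8t+24$ otherwise. Thus $\mathrm{pr}(Z>32t+24)\le2e^{-t}$, and integration gives $Ee^{Z/64}\le3e^{3/8}<5$. ∎

Call a data set a *null array* if a fixed pool of $n$ failure times is assigned to the subjects by a uniform random permutation, and group $k$ is then censored independently from some law $G_{kn}$. Each of our replicates is a null array, given the data and Step 1. Under $H_0$ so are the data, given the unordered failure times.

In a null array, condition on subjects $i,j$ and apply Lemma 3 in every group, with $P$ the empirical law of the remaining pool. Here we may assume $n\ge3$, since otherwise $V=0$. The value $p=P(I)$ is common to all groups. With $Z_k=R_k(b)^2h(\hat p_k,p)/n_k$, inequality (6) gives $s_{ij}\le8K\sum_k\pi_kZ_k$. Convexity, and then monotonicity of the exponential average in $\lambda$, give
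$$Ee^{2\lambda_Ks_{ij}}\le5,\qquad\mathrm{pr}(V\ge v)\le5e^{-2\lambda_Kv}\qquad\text{in every null array.}\tag{8}$$

### Proof of Theorem 1

Part (b) was deduced from (a) in Section 3.1, so we prove (a).

The at-risk functions are bounded away from zero on $[0,\tau]$. Hence $\hat F_k\to F_k$ uniformly there, in probability. The last failure in each group tends to $\tau$, and with probability tending to one the largest observation is censored.

The quantity $\chi/n$ is a bounded, uniformly continuous function of the table divided by $n$, as long as the row proportions stay away from zero. Continuity at an empty column follows from Lemma 1. The empirical failure measure converges weakly to the continuous measure $\nu$, and $\nu\otimes\nu\{b=\tau\}=0$. Therefore $Q/n\to q(F_1,F_2)$ in probability.

In a replicate, moving the leftover failure mass beyond $\tau$ changes no table. The pooled KM survival function tends uniformly to $S_0$ on $[0,\tau]$, and $\hat G_k\to G_k$ uniformly. Asymptotically, a fraction $\pi_m$ of new group $k$ comes from old group $m$.

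A retained subject is a draw from $F_k$, censored independently by $G_k$. A transferred subject is, in the limit, a draw with survival function $\tilde S_m$, also censored independently by $G_k$. Since the censoring law is the same, the mixture is the law of $(T,\Delta)$ generated by $(F_k^p,G_k)$. The imputations are conditionally independent, so the law of large numbers and monotonicity give uniform convergence of the corresponding empirical sub-distribution functions.

Each $F_k^p$ is continuous on $[0,\tau]$ and dominates $\pi_kF_k$ as a measure. The preceding argument therefore gives $Q^p/n\to q(F_1^p,F_2^p)$. The expected $p$-value is $\mathrm{pr}(Q^p\ge Q)$, which tends to $0$ or $1$ as stated. ∎

### Proof of Theorem 2

By (8), for every $v$,
$$\alpha\,\mathrm{pr}(\hat p>\alpha)\le E\hat p=\mathrm{pr}(V^*\ge V)\le\mathrm{pr}(V<v)+5e^{-2\lambda_Kv}.\tag{9}$$

Fix $g\ne m$. For failures $i\ne j$, put
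$$a_{ij}=w_{gm}(b)^3h\{F_g(I),F_m(I)\},\qquad\hat a_{ij}=\hat w_{gm}(b)^3h(\hat p_g,\hat p_m),$$
$$Z_{ij}=n\sum_{k\in\{g,m\}}\hat H_k(b)^2h\{\hat p_k,F_k(I)\}.$$
Set all three to zero for other pairs. Lemma 3, applied conditionally on subjects $i,j$, and convexity give $Ee^{Z_{ij}/64}\le5$. The same bound holds for $\bar Z=n^{-2}\sum Z_{ij}$.

Let $\eta=\max_{k\in\{g,m\}}\|\hat H_k-H_k\|_\infty$. By the DKW inequality, $\mathrm{pr}(n\eta^2>t)\le4e^{-2t}$. The triangle inequality for $\sqrt h$, together with $|\hat w_{gm}^{3/2}-w_{gm}^{3/2}|\le3\eta/2$, gives
$$n\big(\sqrt{\hat a_{ij}}-\sqrt{a_{ij}}\big)^2\le3Z_{ij}+14n\eta^2.\tag{10}$$
For $A=n^{-1}\sum a_{ij}$ and $\hat A=n^{-1}\sum\hat a_{ij}$, Minkowski's inequality then gives
$$\big(\sqrt{\hat A}-\sqrt A\big)^2\le3\bar Z+14n\eta^2.\tag{11}$$

**(a)** Choose $g,m$ attaining $D$, and put $d=nD_{gm}$. Since $0\le a_{ij}\le2$, we have $d-2\le EA\le d$.

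We use the averaging device of Hoeffding (1963). Split the ordered pairs $i\ne j$ into $2n$ classes according to $i+j\bmod n$ and the sign of $i-j$. Pairs in one class are disjoint, so their terms are independent. Since $e^{-a/2}\le1-a/4$ on $[0,2]$, each class sum $A_c$ satisfies $Ee^{-A_c/2}\le e^{-EA_c/4}$. Hölder's inequality gives $Ee^{-A/4}\le e^{-EA/8}$. We now have
$$\mathrm{pr}(A\le d/4)\le2e^{-d/16},\quad\mathrm{pr}(\bar Z>d/96)\le5e^{-d/6144},\quad\mathrm{pr}(n\eta^2>d/448)\le4e^{-d/224}.$$

Outside these three events, (11) gives $\hat A\ge d/16$. By Jensen's inequality and (6),
$$V\ge n^{-2}\sum s_{ij}\ge\pi_{gm}\hat A/2-2\ge nD/32-2.$$
Taking $v=nD/32-2$ in (9) proves (a).

**(b)** Put $\mu=F_g+F_m$ and $t_1=\inf\{t:|F_g(t)-F_m(t)|\ge\delta/2\}\le x_0$. Then $|F_g-F_m|$ is at least $\delta/2$ at $t_1$ and at most $\delta/2$ at $t_1-$. One of the two survival functions is at least $\delta$ at $x_0$. Hence both are at least $\delta/2$ at $t_1-$.

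Define
$$\mathcal B_1=\{x>0:\mu(0,x)\le\delta/8\},\qquad\mathcal B_2=\{y\le t_1:\mu(y,t_1]\le\delta/8\}.$$
Both sets have $\mu$-mass at least $\delta/8$. For $y\in\mathcal B_2$ we have $|F_g(y)-F_m(y)|\ge3\delta/8$. In particular $\mu(0,y]>\delta/8$, so every $x\in\mathcal B_1$ satisfies $x\le y$. For such a pair $I=[2x-y,y]$, and
$$|F_g(I)-F_m(I)|\ge\delta/4,\qquad w_{gm}(b)\ge\max\{\min(\rho\delta/2,\kappa),\,w_{gm}(x_0)\}.\tag{12}$$
Since $\nu\ge\rho\mu$ on $(0,x_0]$, both sets have $\nu$-mass at least $\rho\delta/8$. Integrating over $\mathcal B_1\times\mathcal B_2$ and using (4) proves (b).

**(c)** Now put $d=nw_{gm}(x_0)^3\delta^2$, so that $d\le n\rho\delta$. The number of failures in each $\mathcal B_l$ is a sum of independent indicators with mean at least $d/8$. By Chernoff's bound, both numbers are at least two except with probability at most $2e^{1-d/16}$. On that event there are distinct failures $i,j$ satisfying (12), and so $na_{ij}\ge d/16$.

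Except with probability at most $5n^2e^{-d/24576}+4e^{-d/896}$, all pairs have $Z_{ij}\le d/384$, and $14n\eta^2\le d/128$. Then (10) gives $n\hat a_{ij}\ge d/64$ for the chosen pair. By (6),
$$V\ge s_{ij}-2\lambda_K^{-1}\log n\ge\pi_{gm}d/128-2-2\lambda_K^{-1}\log n.$$
Substitution in (9) proves (c).

**(d)** The intervals $J_k=\{t:\bar G_k(t)>0\}$ are nested. Let $J_l$ be the largest. If (3) always fails, then $F_k=F_l$ on $J_k$ for every $k$. For fixed $G_k$, the law of $(T,\Delta)$ depends on $F_k$ only through its restriction to $J_k$. Replacing every $F_k$ by $F_l$ therefore leaves the law of the data unchanged. ∎

### Proof of Theorem 3

In this proof $\pi_k$, $H_k$, $w_{gm}$ and $\nu$ refer to the limiting model. Let $\mathcal H$ be the smallest closed interval carrying $F$, and let $t^*$ be its upper endpoint.

**Lemma 4.** *Consider null arrays with pool laws $P_n$ and censoring laws $G_{kn}$ such that:*

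1. *$(n_k/n)P_n[t,\infty]\bar G_{kn}(t)\to H_k(t)$ uniformly in $t>0$, for each $k$;*
2. *$P_n\to F$ uniformly on $(0,b]$ whenever $\sum_kH_k(b)>0$;*
3. *$P_n(\mathcal H)=1$ for all large $n$, if $t^*<\infty$ and $\sum_kH_k(t^*)>0$.*

*Then $V$ converges in law to a continuous law $\mathcal L$ with unbounded support, which depends only on the limiting model and the choice of statistic.*

*Proof.* Conditions 1 and 2 give $\bar G_{kn}\to\bar G_k$ uniformly on $(0,b]$ whenever $H_k(b)>0$. The law of large numbers and monotonicity give, uniformly and in probability, $\hat H_k\to H_k$ and convergence of the empirical failure sub-distribution function to that of $\nu$. For the latter, group $k$ contributes at most $\hat H_k(b+)$ beyond $b$. By left-continuity of $H_k$, we can make $H_k(b+)$ arbitrarily small with $H_k(b)>0$ or $b=0$. KM continuity also gives $\hat F_k\to F$ uniformly on $(0,b]$ when $H_k(b)>0$.

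*Step 1: finite-dimensional limits.* Put $U_{nk}(J)=\sqrt n\{\hat F_k(J)-P_n(J)\}$, where $J\subset(0,b]$ is a fixed interval and $H_k(b)>0$. Use Lemma 2 with $P=P_n$.

The predictable integrand $n_kW-1/\bar G_{kn}$ tends uniformly to zero in probability. By (7), $EN(b)^2\le n_k$. If the integrand is truncated at any level $z>0$, its integral against $N$ has second moment at most $z^2n_k$. Hence
$$U_{nk}(J)=\frac{\sqrt n}{n_k}\sum_{Y_i=k}\psi_J(X_i,C_i)+o_p(1),\qquad\psi_J(x,c)=\int_{(0,b\wedge c]}\frac{df_s(x)}{\bar G_{kn}(s)}.$$
Summation by parts shows that $\psi_J$ is uniformly bounded. Also, $E\psi_J(x,C)=1_J(x)-P_n(J)$.

For independent $X\sim P_n$ and $C\sim G_{kn}$, the martingale isometry gives $E\psi_J\psi_{J'}=\int_{(0,b]}\bar G_{kn}^{-1}\,dv_n$, where
$$v_n(s)=P_n(J\cap J'\cap(0,s])+\frac{P_n(J\cap(s,\infty])\,P_n(J'\cap(s,\infty])}{P_n(s,\infty]}-P_n(J)P_n(J').$$
This is the covariance of two $[0,1]$-valued martingales, so its total variation is at most one. It converges uniformly on $[0,b]$ to the same expression $v$ computed under $F$. Thus
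$$E\psi_J\psi_{J'}\to\Gamma_k(J,J')=\int_{(0,b]}\bar G_k^{-1}\,dv.$$
Put also $\Gamma(J,J')=F(J\cap J')-F(J)F(J')$.

Split $\psi_J$ into its conditional mean given $X$ and a remainder. The conditional means sum to centred multivariate hypergeometric counts. Their normal limit has covariance $\{1(k=l)/\pi_k-1\}\Gamma$ between groups $k$ and $l$. Given the permutation, the remainders are independent, centred and bounded. Their normalized conditional covariance tends in probability to $1(k=l)(\Gamma_k-\Gamma)/\pi_k$.

By the conditional Lindeberg theorem, the total limit is normal with covariance $1(k=l)\Gamma_k/\pi_k-\Gamma$. The common term $\Gamma$ cancels in contrasts. Therefore the contrasts $U_{ng}-U_{nm}$ converge jointly to $U_g-U_m$, where the $U_k$ are the usual independent Gaussian KM limit processes, with covariances $\Gamma_k/\pi_k$. Their variances satisfy
$$F(J)\{1-F(J)\}\le\operatorname{var}U_k(J)\le F(J)\{1-F(J)\}/H_k(b).\tag{13}$$

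*Step 2: the proposed limit.* Let $\Phi(s)=(e^{\lambda s}-1)/\lambda$, with $\Phi(s)=s$ if $\lambda=0$. Then $\Phi(V)=n^{-2}\sum\Phi(s_{ij})$. For $0<F(I)<1$, define
$$s_\infty(x,y)=\int_0^\kappa\sum_{g<m:\,w_{gm}(b)>u}\frac{\pi_g\pi_m}{\sum_k\pi_k1\{H_k(b)>u\}}\ \frac{\{U_g(I)-U_m(I)\}^2}{F(I)\{1-F(I)\}}\,3u^2\,du,\tag{14}$$
and put $s_\infty=0$ otherwise. We show that $\Phi(V)$ converges in law to $\iint\Phi(s_\infty)\,d\nu\,d\nu$. We repeatedly use the fact that convergence in law may be checked on approximations whose errors are asymptotically arbitrarily small in probability (Billingsley, 1999, Theorem 3.2).

By (8), the variables $\Phi(s_{ij})$ have bounded second moments. It therefore suffices to treat $\Phi_M(s)=\Phi(s\wedge M)$ for each fixed $M$. Convergence of the bounded means and monotone convergence then also show that the proposed limit has finite mean. Since $\Phi_M$ is bounded and Lipschitz, it is enough to approximate one $s_{ij}$ in probability for each of the finitely many pairs of labels.

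*Step 3: removal of extreme tables.* Fix a small $\varepsilon>0$. By (6), the part of $s_{ij}$ from $u\le\varepsilon$ is at most $8K\varepsilon\sum_k\pi_kZ_k$, and so has mean $O(\varepsilon)$. For the remaining part, work on the event $\max_k\|\hat H_k-H_k\|_\infty<\varepsilon/2$.

If $F(I)=1$ and a table with $u>\varepsilon$ has a row, then $b=t^*$ and $\sum_kH_k(t^*)>0$. By condition 3, the whole pool lies in $I$. Every subject at risk at $b$ fails there, so the second column is empty and $\chi_u=0$.

We next record a fact about pair averages. Suppose a bounded function of $(x,y)$ has uniformly bounded variation in each variable separately. Then its sum over pairs of failures, divided by $n^2$, converges in probability to its $\nu\otimes\nu$ integral. This follows by integrating by parts in one variable at a time. On either side of the diagonal, the intervals $I(x,y)$ are nested in each variable. The fact therefore applies to Lipschitz functions of finitely many bounded monotone functions of $I$.

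In particular, the proportion of failure pairs with $F(I)\in[0,\varepsilon)\cup(1-\varepsilon,1)$ converges to the $\nu\otimes\nu$ measure of that set. This measure tends to zero with $\varepsilon$, because $F\otimes F\{F(I)=0\}=0$. We may thus restrict attention to $u>\varepsilon$ and $\varepsilon\le F(I)\le1-\varepsilon$.

*Step 4: reduction to finitely many intervals.* In the remaining tables, Lemma 3 gives $U_{nk}(I)=O_p(1)$ whenever $\hat H_k(b)>\varepsilon/2$. Also, $P_n(I)-F(I)\to0$ uniformly. The sets of rows selected by $\hat H_k$ and by $H_k$ agree outside a set of $u$ of length $o_p(1)$. Formula (5), with a Taylor expansion in the likelihood-ratio case, shows that the restricted $s_{ij}$ equals the restricted expression (14), with $U_{nk}$ in place of $U_k$, up to $o_p(1)$.

Partition $(0,\infty)$ into finitely many points and open intervals, each open interval having $F$-mass at most $\gamma$. Let $I'$ be the union of the cells contained in $I$. Then $F(I\setminus I')\le2\gamma$. By Lemma 3, conditionally on subjects $i,j$, the second moment of $U_{nk}(I\setminus I')$ on the relevant event is at most $C_\varepsilon\{\gamma+o(1)\}$. Hence $U_{nk}(I)$ may be replaced by $U_{nk}(I')$, with an error that vanishes as $\gamma\to0$.

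The approximating statistic is now a pair average of a bounded function $\Psi(x,y;\beta_n)$, where $\beta_n$ is a finite vector of contrasts covered by Step 1. The function $\Psi$ is locally Lipschitz in $\beta$, uniformly in $(x,y)$. For fixed $\beta$, it satisfies the variation condition of Step 3. Its pair average therefore converges to $\iint\Psi\,d\nu\,d\nu$, locally uniformly in $\beta$, and Step 1 gives convergence in law.

By (13), the same approximations are valid for $s_\infty$. Letting $\gamma\to0$, then $\varepsilon\to0$, then $M\to\infty$ proves the convergence claimed in Step 2.

*Step 5: properties of the limit.* By (13) and (14), $\iint s_\infty\,d\nu\,d\nu$ is the squared norm of a centred Gaussian element of a separable $L^2$ space. This element is not zero. Indeed, for $t$ as in Theorem 3, the pairs $x\le y\le t$ have positive $\nu\otimes\nu$ measure. Almost all of them satisfy $0<F(I)<1$ and $w_{gm}(b)>0$.

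Write the element as $\zeta e+U'$, where $e\ne0$ is deterministic and $\zeta$ is standard normal and independent of $U'$. Given $U'$, the integral $\iint\Phi(s_\infty)\,d\nu\,d\nu$ is a strictly convex function of $\zeta$ where it is finite, and it tends to infinity with $|\zeta|$. It takes each finite value at most twice. Its law is therefore continuous with unbounded support, and the same holds after applying $\Phi^{-1}$. ∎

We now verify conditions 1–3 for the replicates, in probability. Given the data, the expected empirical law of the completed pool is the pooled KM estimator. This is the self-consistency identity of Efron (1967). The imputations are independent, so $P_n$ differs from that estimator by $o_p(1)$ uniformly. KM continuity gives condition 2.

For condition 1, use the identity $\hat S_k(t-)\hat G_k[t,\infty]=R_k(t)/n_k$ for the observed data. It gives
$$\big|(n_k/n)P_n[t,\infty]\hat G_k[t,\infty]-\hat H_k(t)\big|\le\big|P_n[t,\infty]-\hat S_k(t-)\big|.$$
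If $H_k(b)>0$ or $b=0$, the right side tends to zero uniformly for $t\le b$, and also at $t=b+$. Choose such a $b$ with $H_k(b+)$ arbitrarily small. Monotonicity then extends the convergence to all $t$.

For condition 3, if $\sum_kH_k(t^*)>0$, then with probability tending to one some subject is at risk at $t^*$. All such subjects fail there. The pooled KM estimator then has no leftover mass and is carried by $\mathcal H$.

Apply Lemma 4 along almost surely convergent subsequences, and average over the imputations. The conditional distribution function of $V^*$ given the data converges in probability to that of $\mathcal L$. The convergence is uniform because $\mathcal L$ is continuous. Since $B\to\infty$, it follows that $\hat p-\mathcal L[V,\infty)\to0$ in probability.

Under $H_0$, the data form a null array given their unordered failure times, and conditions 1–3 hold in probability. Thus $V$ converges in law to $\mathcal L$, and $\hat p$ converges in law to the uniform distribution. This proves (a).

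In (b), sufficiency is Theorem 2(a). Conversely, suppose $nD$ is bounded along a subsequence. Along it, $EA\le nD_{gm}$ is bounded for each pair of groups, so (11) gives $\hat A=O_p(1)$. For $\lambda=0$, (6) then gives $V=O_p(1)$. Since $\mathcal L$ has unbounded support, $\mathcal L[V,\infty)$ does not tend to zero in probability, and neither does $\hat p$. ∎
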